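# Acceleration Costs One State per Distinct Mode in Gradient-Based Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the best rate for tracking the minimizer of a time-varying quadratic depends on the order of the algorithm. For condition ratio $\kappa$ and a model of degree $n$, Van Scoy and Bianchin proved that linear algorithms of the minimal order $n$ cannot beat the rate $\big(\frac{\kappa-1}{\kappa+1}\big)^{1/n}$. We characterize the optimal rate exactly at every order $n+r$, for every model and every $\kappa$. A rate is achievable if and only if some positive real function of degree at most $r$ satisfies one $n\times n$ matrix inequality. For $r=0$, this shows that their bound is always attained. For general $r$, we identify the quantity that replaces $n$ as $\kappa\to\infty$, and prove that acceleration is possible exactly when $r$ is at least the number of distinct modes of the model.

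## I. Introduction

An algorithm that tracks a moving minimizer with zero asymptotic error must contain a model of the motion [1], [2]. A model of degree $n$ therefore costs $n$ states per coordinate. It also costs speed. Van Scoy and Bianchin [1] proved that algorithms with exactly $n$ states have worst-case rate at least

$$\rho_{\rm TV}:=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/n},$$

and gave matching designs for certain models with $n\le3$. With unlimited order, the corresponding limit is [3], [4]

$$\rho_{\rm AC}:=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/n}.$$

In static optimization, one momentum state closes the gap between these rates. Since neither formula involves the frequencies in the model, one might expect the benefit of $r$ extra states to depend only on $r$, $n$ and $\kappa$. We show that it also depends on where the modes lie. One extra state accelerates the tracking of polynomials of any degree, whereas signals of period $n$ require $n$ extra states.

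*Contributions.* Let $\rho_r$ be the optimal worst-case rate at order $n+r$, and let $\tau_r:=1/\log(1/\rho_r)$ be its time constant.

1. We give a necessary and sufficient condition for $\rho_r\le\rho$ and construct a filter whenever it holds (Theorem 1). The main theorem of [1] is the necessity part for $r=0$.
2. We prove that $\tau_r/\kappa\to n_r/2$ as $\kappa\to\infty$, where the *effective degree* $n_r$ is given by a variational formula and $n_0=n$ (Theorem 2).
3. We prove that $\tau_r$ grows linearly in $\kappa$ if $r$ is less than the number of distinct modes, and that $\tau_r\le14n\sqrt\kappa$ otherwise (Theorem 3).

*Related works.* One line of work places no restriction on the order. Optimizing the rate is then a gain margin problem, solved by Khargonekar and Tannenbaum [4]. This connection was used for static problems in [5], [6], and by Wu, Petersen and Shames [3] to obtain $\rho_{\rm AC}$ for polynomial variation. The same value for other models follows from [4], and we do not claim it as new. The convex synthesis in [7] treats nonquadratic objectives but does not prescribe the order.

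A second line restricts the order. Besides [1], it includes bounds on the number of states that an algorithm needs in order to converge [8], and gain margins of PID control for low-order plants [9]. Interpolation with a degree constraint [10] concerns functions with values in a half-plane. Our functions take values in a slit plane, and passing from the half-plane to the slit plane doubles the degree. We know of no earlier characterization for $0<r<n$. Our proof uses two classical tools: the lossless multiplier of Brockett and Willems [11], and the network synthesis steps of Foster [12] and Brune [13]. The new step is to apply the latter to two functions at once while counting the points where they coincide.

*Notation.* We write $\mathbb D$ for the open unit disk and $\mathbb T$ for the unit circle. Integrals over $\mathbb T$ and measures $|E|$ use arc length normalized so that $|\mathbb T|=1$. A point counts as a closed arc, and *symmetric* means invariant under conjugation. The degree of a rational function is its McMillan degree. For a matrix, $\operatorname{Re}M:=(M+M^*)/2$.

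## II. Problem Setup

Following [1], we consider the objectives

$$f_k(x)=\tfrac12x^\top Ax+b_k^\top x,\qquad x\in\mathbb R^d,\ k\in\mathbb N,$$

with minimizers $x_k^\star=-A^{-1}b_k$.

**Assumption 1 (Curvature).** The matrix $A$ is symmetric with spectrum in $[\mu,L]$, where $0<\mu<L$. We set $\kappa:=L/\mu$. □

**Assumption 2 (Model).** The $\mathcal Z$-transform of $\{b_k\}$ is $B_N(z)/m(z)$. Here $m(z)=\prod_{j=1}^n(z-\omega_j)$ is a known real polynomial with $n\ge1$ and all $\omega_j\in\mathbb T$, and $B_N\in\mathbb R^d[z]$ has degree at most $n$. □

We call the $\omega_j$ the *modes* and write $\bar n$ for the number of distinct modes.

**Assumption 3 (Filter).** The transforms of the iterates $x_k$ and the gradients $\nabla f_k(x_k)$ satisfy $X(z)=c(z)G(z)$, where $c$ is a scalar, real, strictly proper rational function. Its degree is the *order* of the filter. □

**Definition 1 (Worst-case rate).** A filter *tracks* if $x_k-x_k^\star\to0$ for all $A$ and $B_N$ as above. Its *worst-case rate* is the supremum of $\limsup_k\|x_k-x_k^\star\|^{1/k}$ over these instances. □

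**Problem 1.** For each $r\ge0$, find the least worst-case rate of a tracking filter of order at most $n+r$, and a filter that attains it. □

## III. Preliminaries

We first express the rate through polynomials, as [1] does for $r=0$.

**Lemma 1 (Rate as a root radius).** A filter tracks if and only if, in lowest terms, $c=u/(mq)$ with $q$ monic and the roots of
$$p_\lambda:=mq-\lambda u$$
lie in $\mathbb D$ for all $\lambda\in[\mu,L]$. Its worst-case rate is then the largest modulus of these roots.

*Proof.* Write $c=u/e$ in lowest terms with $e$ monic. Along an eigenvector of $A$ with eigenvalue $\lambda$, the tracking error has transform $e\beta/(\lambda m(e-\lambda u))$, where $\beta$ is the corresponding component of $B_N$. For $\beta=1$, this has a pole on $\mathbb T$ unless $m$ divides $e$. If $e=mq$, it equals $q\beta/(\lambda p_\lambda)$. Since $q$ and $p_\lambda$ are coprime, every root of $p_\lambda$ is a pole when $\beta=1$. ∎

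Accordingly, define

$$\rho_r:=\min_{q,u}\ \max_{\lambda\in[\mu,L]}\ \max\{|z|:p_\lambda(z)=0\},\tag{1}$$

where $q$ is real and monic of degree $r$, and $u$ is real with $\deg u<n+r$. The minimum exists because the pairs with value at most one form a nonempty compact set. Corollary 1 will show that $0<\rho_r<1$. Cancelling common factors only removes roots, and padding $q$ and $u$ with powers of $z$ only adds roots at zero. Hence $\rho_r$ is the rate sought in Problem 1.

Fix $\rho\in(0,1)$ and call $\rho\omega_1,\dots,\rho\omega_n$ the *nodes*. Equality at the nodes is always understood with multiplicity.

**Lemma 2 (Interpolation form).** We have $\rho_r\le\rho$ if and only if there is a real rational function $F$ of degree at most $n+r$ that maps $\mathbb D$ into $\mathbb C\setminus(-\infty,0]$, equals $\kappa$ at the nodes, and has $F(0)=1$. A filter with rate at most $\rho$ is then $c=(1-F)/(L-\mu F)$, evaluated at $w=\rho/z$.

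*Proof.* Put $P_\lambda(w):=(w/\rho)^{n+r}p_\lambda(\rho/w)$, so that $P_\lambda(0)=1$. The roots of $p_\lambda$ have modulus at most $\rho$ exactly when $P_\lambda$ has no zero in $\mathbb D$. The $P_\lambda$ with $\lambda\in[\mu,L]$ are the convex combinations of $P_\mu$ and $P_L$. They are therefore all zero-free in $\mathbb D$ if and only if $P_\mu$ is zero-free and $F:=P_L/P_\mu$ omits $(-\infty,0]$ there. Moreover,

$$\kappa p_\mu-p_L=(\kappa-1)mq,\qquad p_\mu-p_L=(L-\mu)u.\tag{2}$$

The modes are closed under inversion, so the first identity gives $F=\kappa$ at the nodes.

Conversely, write a given $F$ as $P_L/P_\mu$ in lowest terms with $P_\mu(0)=P_L(0)=1$. This defines monic $p_\mu,p_L$ of degree $n+r$ such that $m$ divides $\kappa p_\mu-p_L$. Then (2) defines $q$ and $u$ and gives the formula for $c$. ∎

A real rational function is *positive real* (PR) if it is analytic with positive real part in $\mathbb D$. Let

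$$\mathcal P_r:=\{Y:\ Y\text{ is PR},\ \deg Y\le r,\ Y(0)=1\}.$$

We use the Nevanlinna–Pick theorem in the following form [14], [15]. Let $(M,e)$ be a controllable single-input pair, with the spectrum of $M$ in $\mathbb D$ and Gramian $\Gamma=M\Gamma M^*+ee^*$. Let $H$ be a polynomial in $M$. An analytic $Z$ on $\mathbb D$ with $\operatorname{Re}Z\ge0$ and $Z(M)=H$ exists if and only if $\Pi:=H\Gamma+\Gamma H^*\succeq0$. If $\Pi$ is also singular, then $Z$ is unique and is rational of degree $\operatorname{rank}\Pi$.

To apply it, define a lower triangular $T\in\mathbb C^{n\times n}$ and $v\in\mathbb R^n$ by

$$T_{jj}=\rho\omega_j,\qquad T_{ij}=-(1-\rho^2)\rho^{i-j-1}\omega_j\ \ (i>j),\qquad v_j=\sqrt{1-\rho^2}\,\rho^{j-1}.$$

This is the standard orthonormal realization associated with the nodes. Summing geometric series gives $TT^*+vv^*=I$, so $(T,v)$ is controllable. In particular, $Z(T)=Y(T)$ if and only if $Z=Y$ at the nodes.

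**Lemma 3 (Pick test).** Let $Y\in\mathcal P_r$ and $R:=\operatorname{Re}Y(T)$. There is a PR function $Z$ with $Z=Y$ at the nodes and $Z(0)\ge\kappa$ if and only if

$$(\kappa I+Y(T))\,vv^*\,(\kappa I+Y(T))^*\preceq4\kappa R.\tag{3}$$

In that case $Z$ can be chosen with degree at most $n$. Furthermore,

$$(\sqrt\kappa+1)^2vv^*\preceq4R\ \Longrightarrow\ (3)\ \Longrightarrow\ (\sqrt\kappa-1)^2vv^*\preceq4R.\tag{4}$$

*Proof.* Take $M=\operatorname{diag}(0,T)$, $e=(1,v)$ and $H=\operatorname{diag}(\kappa,Y(T))$. Then

$$\Gamma=\begin{bmatrix}1&v^*\\v&I\end{bmatrix}\succ0,\qquad\Pi=\begin{bmatrix}2\kappa&v^*(\kappa I+Y(T))^*\\(\kappa I+Y(T))v&2R\end{bmatrix},$$

and $\Pi\succeq0$ is equivalent to (3). If $Z$ exists, a convex combination of $Z$ and $Y$ takes the value $\kappa$ at zero, so (3) holds.

The same test with $\kappa$ replaced by $1$ and $Z=Y$ gives $|y^*(I+Y(T))v|\le2\sqrt{y^*Ry}$ for all $y\in\mathbb C^n$. Inequality (3) says that
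$$|(\kappa-1)y^*v+y^*(I+Y(T))v|\le2\sqrt{\kappa\,y^*Ry}\quad\text{for all }y.$$
The triangle inequality now gives (4).

Finally, suppose (3) holds. By (4), there is a largest $\kappa'\ge\kappa$ for which it holds, and the corresponding $\Pi$ is singular. The interpolant $Z$ with $Z(0)=\kappa'$ is then unique and has degree at most $n$. It is real because $\overline{Z(\bar w)}$ is also an interpolant. ∎

We also need two facts from network synthesis [12], [13]. They are stated in the variable $s=(1-w)/(1+w)$, which maps $\mathbb D$ to the right half-plane and $\mathbb T$ to the *axis* $i\mathbb R\cup\{\infty\}$. A PR function is *lossless* if it is odd in $s$. It then has no zeros or poles off the axis, and its real part is negative in the open left half-plane.

- **(F1)** The reciprocal of a PR function is PR. Poles on the axis are simple, with *polar terms* $\gamma s/(s^2+\nu^2)$ or $\gamma s$, where $\gamma>0$ and $\nu\ge0$. Subtracting a polar term, or a fraction of it, leaves a function that is PR or identically zero.
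- **(F2)** For $0<\nu_1<\dots<\nu_p$, the function $s\prod_{i=1}^p(s^2+\nu_i^2)^{(-1)^i}$ is lossless.

## IV. The Optimal Rate at Every Order

Our main result solves Problem 1.

**Theorem 1 (Exact characterization of the optimal rate).** Let Assumptions 1–3 hold, let $r\ge0$, and let $\rho\in(0,1)$. The following are equivalent.

1. $\rho_r\le\rho$.
2. There are $Y\in\mathcal P_r$ and a PR function $Z$, of any degree, with $Z=Y$ at the nodes and $Z(0)\ge\kappa$.
3. Some $Y\in\mathcal P_r$ satisfies (3).

When these hold, $Z$ can be chosen with degree at most $n$, and then

$$c(z)=\frac1\mu\cdot\frac{Z(w)/Z(0)-Y(w)}{Z(w)-Y(w)},\qquad w=\rho/z,\tag{5}$$

has order at most $n+r$ and worst-case rate at most $\rho$.

*Proof.* Lemma 3 shows that statements 2 and 3 are equivalent and supplies $Z$ of degree at most $n$. A quotient of PR functions omits $(-\infty,0]$. Thus $F=Z(0)Y/Z$ satisfies Lemma 2 for the interval $[\mu,Z(0)\mu]\supseteq[\mu,L]$, which gives statement 1 and (5).

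It remains to show that statement 1 implies statement 2. Let $F$ be as in Lemma 2. For the rest of the proof we regard all functions as functions of $s$, so the point $w=0$ becomes $s=1$.

For $Y=b_1/a_1$ and $Z=b_2/a_2$ in lowest terms, call the zeros of the polynomial
$$W:=a_1b_2-a_2b_1=a_1a_2(Z-Y)$$
the *coincidences* of the pair, counted with multiplicity. Call $(Y,Z)$ *admissible* if $Y$ is PR, $Z$ is lossless, and

- (a) $Y=Z$ at the nodes;
- (b) at most $r$ coincidences lie in the open left half-plane;
- (c) $|\log(Z(1)/Y(1))|\ge\log\kappa$.

Two operations preserve the coincidences off the axis, and hence preserve (a) and (b). Inverting both functions only changes the sign of $W$. Adding to both the same function with no poles off the axis changes neither $Z-Y$ nor the zeros of $a_1a_2$ off the axis. Inversion also preserves (c) and the degrees.

*Step 1: an admissible pair exists.* The principal argument $\varphi:=\arg F$ is harmonic in the right half-plane, with $|\varphi|<\pi$. It extends continuously to all but finitely many points of the axis, and $\varphi(i\nu)$ is odd in $\nu$. Since $\operatorname{Im}F(i\nu)$ is rational, $\varphi(i\nu)$ either has finitely many zeros or is piecewise constant. So finitely many points divide $(0,\infty)$ into intervals on which $\varphi(i\nu)$ is alternately nonnegative and nonpositive.

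Let $Z$ be the function in (F2) for these points, or its reciprocal. Choose between them so that $\arg Z(i\nu)=\pm\pi/2$ has the sign opposite to $\varphi(i\nu)$. Then $|\varphi+\arg Z|\le\pi/2$ at all but finitely many points of the axis. The function $\varphi+\arg Z$ is bounded and harmonic and vanishes at $s=1$, so the inequality holds strictly in the half-plane. Hence $Y:=FZ/\kappa$ is PR.

Conditions (a) and (c) are immediate. Since $Z$ has no zeros or poles off the axis, the coincidences off the axis are the zeros of $F-\kappa$ there. There are at most $n+r$ of these, and the $n$ nodes lie in the right half-plane. This gives (b).

*Step 2: a minimal pair has no common value on the axis.* Choose an admissible pair that minimizes $\deg Y+\deg Z$. Suppose that $Y$ and $Z$ take the same value, possibly $\infty$, at some point of the axis.

The subtractions below never produce the zero function. If one difference were identically zero, the other would vanish at a node and so be identically zero by (F1). That would force $Y\equiv Z$, contrary to (c). All functions that we add or subtract are odd, so $Z$ remains lossless.

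Suppose first that the common value is $0$ or $\infty$. This is always so at $s=0$ and $s=\infty$, since $Z$ is odd. After inverting if necessary, the value is $\infty$. Subtract the smaller of the two polar terms from both functions. The total degree drops. At $s=1$, the same positive number is subtracted from both values and they remain positive, so (c) persists. This contradicts minimality.

Otherwise we may take the point to be $i\nu$ with $0<\nu<\infty$. After inverting if necessary, the common value is $-it\nu$ with $t>0$. Both $1/(Y+ts)$ and $1/(Z+ts)$ then have poles at $\pm i\nu$. Let $V=\gamma s/(s^2+\nu^2)$ be the smaller of their polar terms. For $U\in\{Y,Z\}$, put

$$U_1:=\frac1{U+ts}-V,\qquad l_U:=\lim_{s\to\infty}\frac{U(s)}s\ge0.$$

The function $U_1$ is PR and vanishes at infinity. By (F1) this zero is simple, so
$$\lim_{s\to\infty}sU_1(s)=\frac1{t+l_U}-\gamma>0.$$
In particular, $\gamma t<1$. Put $t':=t/(1-\gamma t)$. The polar term of $1/U_1$ at infinity has coefficient at least $t'$, with equality exactly when $l_U=0$. Therefore
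$$\hat U:=1/U_1-t's$$
is PR.

Adding $ts$ raises the degree of $U$ only when $l_U=0$, and in that case subtracting $t's$ lowers it again. Subtracting $V$ raises neither degree and lowers at least one of them by two. So $(\hat Y,\hat Z)$ has smaller total degree, and it satisfies (a) and (b).

To check (c), put $g:=V(1)\in(0,\gamma)$. Solving for $U$ and using $t'-t=\gamma tt'$ gives

$$U(1)=\frac{(1-tg)\,\hat U(1)+tt'(\gamma-g)}{g\,\hat U(1)+1+t'g}.$$

All four coefficients are positive. Hence the derivative of $\log U(1)$ with respect to $\log\hat U(1)$ is a difference of two numbers in $(0,1)$. It follows that
$$|\log(\hat Z(1)/\hat Y(1))|\ge|\log(Z(1)/Y(1))|.$$
Thus $(\hat Y,\hat Z)$ is admissible, again contradicting minimality.

*Step 3: a minimal pair has $\deg Y\le r$.* Consider

$$Q:=1-\frac{Y-1}{Y+1}\cdot\frac{Z+1}{Z-1}=\frac{2W}{(a_1+b_1)(b_2-a_2)}.$$

On the axis, $|Q-1|\le1$, and $Q\ne0$ by Step 2. So $\operatorname{Re}Q>0$ there. By the argument principle, $W$ and $(a_1+b_1)(b_2-a_2)$ have equally many zeros in the open left half-plane. That half-plane contains all $\deg Y$ solutions of $Y=-1$ and no solution of $Z=1$. It therefore contains exactly $\deg Y$ coincidences, and (b) gives $\deg Y\le r$.

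Finally, invert the pair if $Z(1)<Y(1)$, and divide both functions by $Y(1)$. This gives statement 2. ∎

Theorem 1 removes both the continuum of root constraints and the function $Z$ from the problem. Once the denominator of $Y$ is fixed, positive realness is a convex constraint on the numerator, and $\Pi\succeq0$ is a linear matrix inequality. Only $r$ parameters enter nonconvexly, however large $n$ is.

The extreme orders can be evaluated with the Blaschke product

$$\Theta(w):=\prod_{j=1}^n\frac{\rho-\omega_jw}{1-\rho\omega_jw},$$

whose zeros are the nodes and which has $\Theta(0)=\rho^n$.

**Corollary 1 (Extreme orders).** For every model, $\rho_0=\rho_{\rm TV}$. Also $\rho_r\ge\rho_{\rm AC}$, with equality if and only if $r\ge n$.

*Proof.* We have $\mathcal P_0=\{1\}$ and $\|v\|^2=1-\rho^{2n}$. So for $r=0$, (3) reads $(\kappa+1)^2(1-\rho^{2n})\le4\kappa$, which is $\rho\ge\rho_{\rm TV}$.

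For general $r$ we use the conformal map of [4]. If $F$ is as in Lemma 2, then $S:=(\sqrt\kappa-\sqrt F)/(\sqrt\kappa+\sqrt F)$ is bounded by one in $\mathbb D$ and vanishes at the nodes. Hence $|S/\Theta|\le1$, which at $w=0$ gives $\rho\ge\rho_{\rm AC}$. Equality forces $S=\Theta$, that is, $F=\kappa(1-\Theta)^2/(1+\Theta)^2$. This function has degree exactly $2n$, and it meets the other conditions of Lemma 2 when $\rho=\rho_{\rm AC}$. ∎

## V. The Order Needed for Acceleration

We now derive explicit consequences for intermediate orders. Let $\mathcal P_r^\circ$ consist of the functions in $\mathcal P_r$ with no poles on $\mathbb T$, and define the *effective degree*

$$n_r:=\inf_{Y\in\mathcal P_r^\circ}\ \sum_{j=1}^n\frac1{\operatorname{Re}Y(\omega_j)}.$$

Here $\operatorname{Re}Y$ is a rational spectral density of unit mass, and $n_r$ measures how well such a density can concentrate on the modes. Note that $n_0=n$.

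The modes, listed with multiplicity, cut $\mathbb T$ into $n$ arcs, which we call *gaps*. Let $g_1\le\dots\le g_n$ be their measures. Exactly $n-\bar n$ of these are zero.

**Lemma 4 (Level sets).** For $Y\in\mathcal P_r^\circ$ and $t>0$, the set $\{w\in\mathbb T:\operatorname{Re}Y(w)\ge t\}$ is symmetric, and is either $\mathbb T$ or a union of at most $r$ closed arcs.

*Proof.* Write $Y=b/a$. On $\mathbb T$, $|a|^2(\operatorname{Re}Y-t)$ is an even trigonometric polynomial of degree at most $r$. Unless it vanishes identically, it has at most $2r$ zeros, counted with multiplicity. Each component other than $\mathbb T$ accounts for at least two. ∎

**Theorem 2 (Sharp asymptotics).** For every model and every $r\ge0$,

$$\lim_{\kappa\to\infty}\frac{\tau_r}\kappa=\frac{n_r}2,\qquad\text{and}\qquad n_r\ge\Big(\sum_{i=1}^{n-r}\sqrt{g_i}\Big)^2.$$

*Proof.* As $\rho\to1$, we have $T\to\operatorname{diag}(\omega_j)$ and $v/\sqrt{1-\rho^2}\to\mathbf 1$.

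*Upper limit.* Fix $\eta>n_r$ and $Y\in\mathcal P_r^\circ$ with $\Sigma:=\sum_j1/\operatorname{Re}Y(\omega_j)<\eta$. Take $\rho=e^{-2/(\eta\kappa)}$. As $\kappa\to\infty$, $R$ tends to $\operatorname{diag}(\operatorname{Re}Y(\omega_j))\succ0$, and
$$(\sqrt\kappa+1)^2v^*R^{-1}v\to4\Sigma/\eta<4.$$
By (4) and Theorem 1, $\tau_r\le\eta\kappa/2$ for large $\kappa$.

*Lower limit.* Suppose $2\tau_r/\kappa\to\eta$ along a sequence $\kappa\to\infty$. Take $\rho=\rho_r$, which tends to one by Corollary 1. Let $Y_\kappa=b_\kappa/a_\kappa$ be given by statement 2 of Theorem 1, in lowest terms with $a_\kappa(0)=b_\kappa(0)=1$. These polynomials have no zeros in $\mathbb D$, so their coefficients are bounded. Along a subsequence they converge to polynomials $a,b$, and $Y:=b/a\in\mathcal P_r$ by Hurwitz's theorem.

Let $J:=\{j:a(\omega_j)\ne0\}$, and number the modes so that $J$ comes first. Since $T$ is triangular, the leading $J\times J$ block of $Y_\kappa(T)$ is $Y_\kappa$ evaluated at the leading block of $T$. It converges to $\operatorname{diag}(Y(\omega_j))_{j\in J}$. Dividing the last inequality of (4) by $(\sqrt\kappa-1)^2(1-\rho^2)$ and passing to the limit in this block gives

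$$\mathbf 1\mathbf 1^\top\preceq\eta\operatorname{diag}(\operatorname{Re}Y(\omega_j))_{j\in J}.$$

Thus $\operatorname{Re}Y(\omega_j)>0$ for $j\in J$. Testing with the vector of reciprocals gives $\sum_{j\in J}1/\operatorname{Re}Y(\omega_j)\le\eta$.

Let $V$ be the average of $(\omega_j+w)/(\omega_j-w)$ over $j\notin J$, or $V=1$ if there is no such $j$. Since $aV$ is a real polynomial of degree at most $r$, the function
$$(1-\varepsilon)Y(tw)+\varepsilon V(tw)$$
belongs to $\mathcal P_r^\circ$ for $\varepsilon,t\in(0,1)$. As $t\to1$, its real part tends to infinity at each $\omega_j$ with $j\notin J$. Letting $t\to1$ and then $\varepsilon\to0$ gives $n_r\le\eta$.

*Gap bound.* Let $Y\in\mathcal P_r^\circ$, and sort the values $\operatorname{Re}Y(\omega_j)$ as $\Phi_1\ge\dots\ge\Phi_n$. For $0<t\le\Phi_{r+i}$, the set $\{\operatorname{Re}Y\ge t\}$ contains at least $r+i$ modes. By Lemma 4, it contains at least $i$ gaps, so its measure is at least $g_1+\dots+g_i$. Integrating over $t$ gives
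$$1=\int\operatorname{Re}Y\ge\sum_{i=1}^{n-r}g_i\Phi_{r+i}.$$
By Cauchy–Schwarz, $\big(\sum_{i=1}^{n-r}\sqrt{g_i}\big)^2\le\sum_{i=1}^{n-r}1/\Phi_{r+i}\le\sum_{j=1}^n1/\Phi_j$. ∎

For $r<\bar n$ we have $n_r>0$, and Theorem 2 can be written as

$$\rho_r=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{(1+o(1))/n_r}.$$

This is the formula of [1] with $n$ replaced by $n_r$.

The next result holds at every $\kappa$. Let $\ell_r$ be the least measure of a symmetric set that contains all modes and is either $\mathbb T$ or a union of at most $r$ closed arcs. Then $\ell_r=0$ if and only if $r\ge\bar n$.

**Theorem 3 (Threshold for acceleration).** For every model, every $r\ge0$ and every $\kappa>1$,

$$\tfrac12\max\{n(\sqrt\kappa-1),\ \kappa\ell_r-1\}\ \le\ \tau_r\ \le\ n\,(14\sqrt\kappa+88\,\kappa\ell_r).$$

In particular, for a fixed model, $\tau_r$ has order $\kappa$ if $r<\bar n$ and order $\sqrt\kappa$ if $r\ge\bar n$.

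*Proof.* For the lower bound, take $Y,Z$ from Theorem 1 with $\rho=\rho_r$. Harnack's inequality gives
$$\operatorname{Re}Y(\rho\omega_j)=\operatorname{Re}Z(\rho\omega_j)\ge t:=\kappa\frac{1-\rho}{1+\rho}.$$
Lemma 4 applied to $Y(\rho\,\cdot)$, together with Markov's inequality, gives $\ell_r\le1/t$. Equivalently,
$$\rho_r\ge\frac{\kappa\ell_r-1}{\kappa\ell_r+1}.$$
The lower bound follows from this, Corollary 1, and $\log\frac{x+1}{x-1}\le\frac2{x-1}$ for $x>1$.

For the upper bound, put $\rho=e^{-\delta}$ with $1/(n\delta)=14\sqrt\kappa+88\kappa\ell_r$. We construct $Y\in\mathcal P_r^\circ$ satisfying the first inequality in (4). For $y\in\mathbb C^n$, let $\psi(w):=y^*(I-wT)^{-1}v$. The Poisson formula, the identity $I-TT^*=vv^*$ and the symmetry of $\operatorname{Re}Y$ give

$$y^*v=\psi(0),\qquad y^*Ry=\int|\psi|^2\operatorname{Re}Y.\tag{6}$$

*Step 1: a small set controls $\psi(0)$.* The function $\psi/\Theta$ is analytic for $|w|\ge1$ and vanishes at infinity. So $\int\psi\,\Theta^k$ equals $0$ for $k<0$, and it equals $\psi(0)\rho^{nk}$ for $k\ge0$. Comparing Fourier coefficients, $\Theta$ maps the measure with density $\psi$ to the measure with density $\psi(0)/(1-\rho^n\bar w)$. Likewise, it maps arc length to the Poisson measure at $\rho^n$.

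For $E:=\{w\in\mathbb T:\operatorname{Re}\Theta(w)\le0\}$, we obtain

$$\int_E\psi\,(1-\rho^n\bar\Theta)=\frac{\psi(0)}2,\qquad|E|\le\frac12\cdot\frac{1-\rho^{2n}}{1+\rho^{2n}}\le\frac{n\delta}2.$$

By Cauchy–Schwarz,

$$|\psi(0)|^2\le8n\delta\int_E|\psi|^2.\tag{7}$$

*Step 2: $E$ is covered by short arcs through the modes.* Define

$$\Lambda(w):=n\delta+2\sum_{j=1}^n\log\frac{1-\rho\omega_jw}{1-\omega_jw},\qquad\Lambda(0)=n\delta.$$

For $|\xi|\le1$ we have $|1-\xi|^2/|1-\rho\xi|^2\le4/(1+\rho)^2\le1/\rho$. Hence $\operatorname{Re}\Lambda\ge0$. On $\mathbb T$ away from the modes, the identity $-\xi=(1-\xi)/(1-\bar\xi)$ gives $\Theta=e^{-i\operatorname{Im}\Lambda}$. The argument of a Blaschke product increases along $\mathbb T$, so $\operatorname{Im}\Lambda$ is continuous and monotone inside each gap.

Let $\Omega$ consist of the modes and the points of $\mathbb T$ where $|\operatorname{Im}\Lambda|\ge\pi/2$. It is closed and symmetric, and it contains $E$. By monotonicity, each of its components contains a mode.

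We bound $|\Omega|$ by the usual weak-type argument. The bounded analytic function $\Lambda/(\Lambda+\pi/2)$ has nonnegative real part, and this real part is at least $1/2$ where $|\Lambda|\ge\pi/2$. Its mean is at most $2n\delta/\pi$. Therefore $|\Omega|\le4n\delta/\pi\le2n\delta$.

*Step 3: construction of $Y$.* Let $K$ be the union of $\Omega$ with a set attaining $\ell_r$. Then $K$ is symmetric, $|K|\le\ell_r+2n\delta$, and $K$ is either $\mathbb T$ or a union of at most $r$ arcs. For each component $I$ of positive measure, with midpoint $\xi_I$, put $a_I:=(1-|I|)\xi_I$. If $I=\mathbb T$, put $a_I=0$. Set

$$Y(w):=\sum_I\frac{|I|}{|K|}\cdot\frac{1+\bar a_Iw}{1-\bar a_Iw}\ \in\mathcal P_r^\circ.$$

For $w\in I$, we have $|w-a_I|^2\le(1+\pi^2)|I|^2\le11|I|^2$ and $1-|a_I|^2\ge|I|$. Hence $\operatorname{Re}Y\ge1/(11|K|)$ almost everywhere on $K$. By (6), (7) and the choice of $\delta$,

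$$vv^*\preceq88\,n\delta\,(\ell_r+2n\delta)\,R\preceq R/\kappa.$$

Since $(\sqrt\kappa+1)^2\le4\kappa$, (4) and Theorem 1 give $\tau_r\le1/\delta$. ∎

For $m=(z-1)^n$, a single extra state gives $\tau_1\le14n\sqrt\kappa$. For $\kappa\ge2$, this is within an absolute constant factor of the best time constant at any order. For $m=z^n-1$, Theorem 2 gives $n_r\ge(n-r)^2/n$ for $r\le n$, so even $n-1$ extra states do not accelerate.

## VI. Controller Design

We evaluate (5) in three cases. Put $\tilde m(z):=\rho^{2n}m(z/\rho^2)$, so that $\Theta(\rho/z)=\rho^nm(z)/\tilde m(z)$.

### A. Case: $r=0$

With $\rho=\rho_{\rm TV}$, $Y=1$ and $Z=(1+\Theta)/(1-\Theta)$, we obtain

$$c(z)=\frac{L+\mu}{2L\mu}\cdot\frac{m(z)-\tilde m(z)}{m(z)}.$$

This filter attains the bound of [1] for every model. For $m=z-1$, it is gradient descent with stepsize $2/(L+\mu)$.

### B. Case: $r=n$

With $\rho=\rho_{\rm AC}$, $Z=\sqrt\kappa\,(1+\Theta)/(1-\Theta)$ and $Y=\kappa/Z$, we recover the gain-margin design

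$$c(z)=\frac{(1+\sqrt\kappa)^2}{4L}\cdot\frac{(m-\tilde m)(\tilde m-\rho^{2n}m)}{m\,\tilde m}.$$

For $m=z-1$, it is the heavy-ball method.

### C. Case: $n=2$, $r=1$

For a sinusoid or a ramp, $r=1$ is the only remaining order.

**Proposition 1 (One frequency, one extra state).** Let $m=z^2-2z\cos\theta+1$ and $0<\rho<\rho_{\rm TV}$. Put

$$h:=\frac{1+\rho^2}{1-\rho^2},\qquad\sigma:=\Big(\frac{1-2\rho|\cos\theta|+\rho^2}{1+2\rho|\cos\theta|+\rho^2}\Big)^{1/2}.$$

Then $\rho_1\le\rho$ if and only if

$$h\sqrt{\kappa-1}+\sigma\sqrt{\kappa-h}\le\sqrt{\kappa(h^2-1)}.\tag{8}$$

*Proof.* Note that $h<\kappa$. Replacing $w$ by $-w$ if necessary, assume $\cos\theta\ge0$. In the variable $s$, the nodes are the roots of $\Delta(s)=s^2-2\chi s+\sigma^2$, where $2\chi h=1+\sigma^2$. Since $\chi>0$, every PR function $Z$ agrees at the nodes with exactly one function $\alpha s+\beta/s$ with real $\alpha,\beta$.

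We claim that $\alpha,\beta\ge0$ and $Z(1)\le\alpha+\beta$. By the Herglotz representation, it suffices to check $Z=s$, which is trivial, and $Z=s/(s^2+\nu^2)$. For the latter, the claim follows from $\Delta(1)\Delta(-1)\ge0$ and

$$\frac{\nu^2s+\sigma^4/s}{|\Delta(i\nu)|^2}-\frac s{s^2+\nu^2}=\frac{\nu^2\Delta(s)\Delta(-s)}{|\Delta(i\nu)|^2\,s\,(s^2+\nu^2)}.$$

So $Y$ satisfies statement 2 of Theorem 1 exactly when its coefficients satisfy $\alpha+\beta\ge\kappa$. The sum $\alpha+\beta$ is linear in $Y$.

Every $Y\in\mathcal P_1$ is a convex combination of $(1+a)/(s+a)$ and $(1+a)s/(s+a)$ for some $a\in[0,\infty]$. For the first of these,

$$\alpha=\frac{a(1+a)}{2\chi\Delta(-a)},\qquad\beta=\frac{\sigma^2(a+2\chi)(1+a)}{2\chi\Delta(-a)},\qquad\alpha+\beta=\frac{(1+a)(ha+\sigma^2)}{\Delta(-a)}.$$

At $a=0$ and $a=\infty$ the sum is $1$ and $h$, both less than $\kappa$. For other $a$, the condition $\alpha+\beta\ge\kappa$ reads
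$$(\kappa-h)a+(\kappa-1)\sigma^2/a\le h+\sigma^2-2\kappa\chi.$$
The left side is least at $a=\sigma\sqrt{(\kappa-1)/(\kappa-h)}$. Substituting, multiplying by $h$ and completing the square gives (8).

The second family becomes the first under $s\mapsto1/s$. This preserves $h$ and replaces $\sigma$ by $1/\sigma\ge\sigma$, so it cannot do better. ∎

For $\cos\theta\ge0$, an optimal filter is (5) at $\rho=\rho_1$, with $Y=(1+a)/(s+a)$ and $Z=\alpha s+\beta/s$ as in the proof.

## VII. Numerical Illustration

The table evaluates Corollary 1 and (8) for $m=z^2-2z\cos\theta+1$ and $\kappa=100$. The frequency matters only at the intermediate order.

| $\theta$ | $\tau_0$ | $\tau_1$ | $\tau_r$, $r\ge2$ |
|---|---|---|---|
| $0$ | 100.0 | 13.9 | 10.0 |
| $\pi/4$ | 100.0 | 56.4 | 10.0 |
| $\pi/2$ | 100.0 | 83.1 | 10.0 |

The model simulated in [1] has modes $1$ and $e^{\pm0.01\pi i}$. Optimizing over $Y=(1+aw)/(1-aw)$ gives $n_1\le\big(n^2-(\sum_j\omega_j)^2\big)^{1/2}<0.077$, while Theorem 2 gives $n_1\ge0.02$. Since $n_0=3$, one extra state shortens the time constant by a factor of more than 38 for large $\kappa$. Three extra states are nevertheless needed to change its order of growth.

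## VIII. Conclusions

We have characterized the optimal worst-case tracking rate at every filter order. The bound of [1] is exact at order $n$, acceleration begins at order $n+\bar n$, and the unrestricted optimum is first reached at order $2n$. These results concern quadratic objectives and time-invariant filters that act identically on all coordinates. For $0<r<n$, the characterization generally leaves an $r$-dimensional nonconvex search. It remains open whether this search can be made convex, and whether $\tau_r$ is within absolute constant factors of $n\sqrt\kappa+n_r\kappa$ for all $\kappa\ge2$.
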